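\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dgv}{\delta_{\mathrm{GV}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{Exceeding the Gilbert--Varshamov Bound at Every Transmission over a Fixed Range of Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pessimistic form of the rate-compatible sphere-packing (RCSP) analysis of Chen, Divsalar and Wesel assumes that one code attains Minkowski's packing density at every decoding attempt. For binary codes the corresponding benchmark is the Gilbert--Varshamov bound. With one-bit increments, the usual union bound falls short of it by a factor of order $n$ in code size at blocklength $n$.

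This paper shows that the benchmark can instead be exceeded by a factor of order $n$. Fix rates $0<R_0<R_1<1$. For every large $k$ there is one binary linear code of dimension $k$ whose prefix of each length $n$ with $R_0\le k/n\le R_1$ has minimum distance at least $d$ whenever $2^k\le cn2^n/\sum_{i<d}\binom ni$. Here $c>0$ depends only on $R_0$ and $R_1$. This matches the order of the gain that Jiang and Vardy obtained for nonlinear codes of a single length. The construction is randomized and is not efficient. It also gives a bound on the expected latency of decoding with disjoint spheres when the SNR exceeds $2$.
\end{abstract}

\section{Introduction}

\subsection{Previous Work}
RCSP analysis \cite{CSW,WCW} predicts the latency of incremental redundancy by treating every prefix of a code as a sphere packing. Chen, Divsalar and Wesel \cite{CDW} carry the analysis to numerous transmissions, down to one symbol per transmission. Besides perfect packing, they consider a pessimistic model in which every prefix has Minkowski's density. That density is available at each length separately. The existence of one code that attains it at all the lengths is a hypothesis of \cite[Theorem 6]{CDW}.

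For binary codes, Minkowski's bound corresponds to the Gilbert--Varshamov (GV) bound \cite{Gilbert,Varshamov}. At a single length $n$, Jiang and Vardy \cite{JV} improve the GV code size by a factor of order $n$ with nonlinear codes. Gaborit and Z\'emor \cite{GZ} obtain the same order with linear codes of rate $1/2$ and certain lengths. For linear codes of general rate, Hao et al.\ \cite{HHLT} obtain a factor of order $\sqrt n$. These are the strongest gains we know of for binary codes of fixed rate. None of these results controls the prefixes of the code.

Counting arguments give existence bounds for rate-compatible codes; see Huang et al.\ \cite{HLZSH}. The standard argument adds the bad events of all the lengths, and so divides the code size by the number of transmissions. Applebaum, David and Even \cite{ADE} build a rateless code one symbol at a time. They keep the weight distributions of the prefixes close to binomial while raising the lightest words, with the aim of achieving capacity deterministically.

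\subsection{Main Contribution}
This paper constructs a binary linear code whose prefixes exceed the GV bound by a factor of order $n$ at every length in a fixed range of rates. This improves on the union bound by a factor of order $n^2$. Even at one length, it raises the factor of \cite{HHLT} from $\sqrt n$ to $n$ in the binary case. The exponent of the GV bound is unchanged.

Most columns of the generator matrix are random. The others come in short bursts, and each burst gives every endangered codeword exactly its average number of ones. We borrow the idea of freezing points at the boundary, while the other points move as martingales, from Klartag's lattice packings \cite{Klartag}.

A burst of constant length must freeze a number of codewords that is linear in $n$. We show that it can, because low-weight words of a random linear code are sparse in every subspace of small linear dimension, even slightly above the GV rate. The closest earlier statement is due to Guruswami, H\aa stad and Kopparty \cite{GHK}, who treat spans of $o(\sqrt n)$ random low-weight words. One case of our proof uses their idea of intersecting two Hamming balls. The other applies a sharp-threshold inequality to erasure decoding, an idea used by Kudekar et al.\ \cite{KKMPSU}.

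\section{Problem Statement}
\label{sec:PS}
A rate-compatible binary linear code of dimension $k$ is a sequence of columns $g_1,g_2,\dots\in\F_2^k$. The $t$th symbol of the message $a\in\F_2^k$ is $\langle a,g_t\rangle$. Let $w_n(a)$ be the number of ones among the first $n$ symbols. The prefix of length $n$ has minimum distance $d_n=\min_{a\ne0}w_n(a)$.

Fix $0<R_0<R_1<1$. Decoding is attempted at every length in
\[
\mathcal N=\{n\in\mathbb N: R_0\le k/n\le R_1\},
\]
so the number of transmissions is of order $k$.

Write $V(n,x)=\sum_{i\le x}\binom ni$. We say that the code has \emph{gain} $\gamma$ at length $n$ if $d_n\ge d$ for every positive integer $d$ with
\[
2^k\le\gamma\,\frac{2^n}{V(n,d-1)}.
\]
The GV bound is gain $1$ at one length. Random columns and a union bound give gain $1/|\mathcal N|$ at all lengths in $\mathcal N$. The problem is to make the gain large at all these lengths together.

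Below, $H$ is the binary entropy function, and $\dgv(R)\in(0,1/2)$ solves $1-H(\delta)=R$. We write $\wt$ for Hamming weight, $\Bin(n)$ for a sum of $n$ independent fair bits, and $x_+$ for $\max(x,0)$.

\section{Main Results}
\label{sec:Results}
This section states the main theorem and the steps that lead to it. All proofs are in the Appendix.

\subsection{Distance at Every Transmission}
\begin{theorem}
\label{thm:main}
For $0<R_0<R_1<1$ there are $c>0$ and $k_0$ with the following property. For every $k\ge k_0$, some rate-compatible binary linear code of dimension $k$ has gain $cn$ at every length $n\in\mathcal N$.
\end{theorem}

\subsection{Low-Weight Words of a Random Code}
Call a set $A$ of $2\ell$ distinct nonzero binary vectors \emph{tight} if it has rank $\ell$ and $|A\cap W|\le2\dim W$ for every subspace $W$. Given an ordered basis $a_1,\dots,a_\ell$ chosen from $A$, call step $i$ \emph{double} if $a_i+u\in A$ for some nonzero $u\in\spn(a_1,\dots,a_{i-1})$. Let $A_p$ contain each element of $A$ independently with probability $p$.

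\begin{lemma}
\label{lem:dich}
For each $p_0\in(0,1/2]$ there is $\alpha>0$ such that every tight set $A$ of rank $\ell$ has at least one of the following properties.
\begin{itemize}
\item[(a)] Some ordered basis chosen from $A$ has at least $\alpha\ell$ double steps.
\item[(b)] $\E[\ell-\rank A_{p_0}]\le\big((1-p_0)^2-p_0^2/24\big)\ell$.
\end{itemize}
\end{lemma}

Fix $0<\delta_0<\delta_1<1/2$, and let $G$ be a uniformly random binary $k\times n$ matrix. Let $\mathcal D$ be the event that $\wt(aG)\ge\delta_0n$ for all $a\ne0$. For $\delta<1/2$, the Chernoff bound shows that $\ell$ given independent messages all have weight at most $\delta n$ with probability at most $2^{-n\ell(1-H(\delta))}$. Each case of Lemma~\ref{lem:dich} improves this exponent for a tight set, uniformly in $\ell$.

\begin{lemma}
\label{lem:chernoff}
There is $\kappa=\kappa(\delta_0,\delta_1)>0$ such that, for every $\delta\in[\delta_0,\delta_1]$ and every tight $A\subset\F_2^k$ of rank $\ell$,
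\[
\Pr\Big(\mathcal D,\ \max_{a\in A}\wt(aG)\le\delta n\Big)\le2^{-n\ell(1-H(\delta)+\kappa)}.
\]
\end{lemma}

\begin{theorem}
\label{thm:sparse}
Let $0<\epsilon\le\kappa/3$, $\delta\in[\delta_0,\delta_1]$ and $k\le n(1-H(\delta)+\epsilon)$. Let $\mathcal B$ be the event that some subspace $W\subset\F_2^k$ with $\dim W\le\epsilon n$ contains more than $2\dim W$ nonzero messages $a$ with $\wt(aG)\le\delta n$. Then
\[
\Pr(\mathcal D\cap\mathcal B)\le1/(2^{\epsilon n}-1).
\]
\end{theorem}

The rate in Theorem~\ref{thm:sparse} may exceed the GV rate by $\epsilon$, so the code may have exponentially many words of weight at most $\delta n$. This margin lets us reserve a fixed fraction of the columns for the bursts.

\subsection{The Construction}
\label{sec:construction}
We first choose the constants. Put
\[
R_2=\tfrac{1+R_1}{2},\quad \delta_0=\tfrac12\dgv(R_2),\quad \delta_1=\dgv(R_0/2),
\]
and $\epsilon=\min(\kappa/3,R_0/2)$. By continuity, choose $\theta\in(0,1/3)$ so small that $R_1/(1-3\theta)\le R_2$ and
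\begin{equation}
\label{eq:theta}
\frac{\dgv(R)}{1-3\theta}<\dgv\Big(\frac{R}{1-3\theta}-\epsilon\Big),\quad R\in[R_0,R_1].
\end{equation}
Set
\[
C=2\lceil1/(\theta R_0)\rceil,\quad b=2^C,\quad T=\lceil b/(\theta R_0)\rceil.
\]
In particular, $T\ge2b$. The constant $c>0$ is chosen last, and then $k$ is taken large.

Let $e_n$ be the largest integer with $2^{k-n}V(n,e_n)\le cn$. The goal is $d_n>e_n$ for all $n\in\mathcal N$. Stirling's formula gives $e_n/n=\dgv(k/n)+o(1)$ uniformly on $\mathcal N$. Define
\begin{align*}
\mathcal J&=\{\lfloor n/T\rfloor:n\in\mathcal N\},\\
E_j&=\max\{e_n:n\in\mathcal N,\ \lfloor n/T\rfloor=j\}.
\end{align*}
Weights do not decrease with the length, so it suffices to obtain
\begin{equation}
\label{eq:goal}
w_{jT}(a)>E_j\quad\text{for all }a\ne0,\ j\in\mathcal J.
\end{equation}

Divide the positions into periods of length $T$. The first $T-b$ columns of each period are \emph{free}, and the last $b$ form a \emph{burst}. All free columns are drawn in advance, independently and uniformly. Let $F_j(a)$ and $B_j(a)$ be the weights of $a$ on the free columns and on the bursts of the first $j$ periods.

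Call $a\ne0$ \emph{light} if $F_j(a)\le E_j$ for some $j\in\mathcal J$. Only light messages can violate \eqref{eq:goal}.

\begin{lemma}
\label{lem:light}
With probability $1-o(1)$, every subspace $W$ with $\dim W\le\epsilon k$ contains at most $C\dim W$ light messages.
\end{lemma}

\begin{lemma}
\label{lem:burst}
Suppose that the property in Lemma~\ref{lem:light} holds and that $k\ge3/\epsilon$. For any set of at most $\epsilon k/3$ messages, there are a subspace $S$ containing them and a random burst such that:
\begin{enumerate}
\item every light message in $S$ receives exactly $b/2$ ones;
\item every message outside $S$ receives $b$ independent fair bits;
\item any two messages outside $S$ that lie in different cosets of $S$ receive independent bits;
\item every coset other than $S$ contains at most $2C$ light messages.
\end{enumerate}
\end{lemma}

The bursts are drawn in order. After $i$ bursts, the \emph{forecast} of $w_{jT}(a)$, for $j\ge i$, is
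\[
\hat w_{i,j}(a)=F_j(a)+B_i(a)+(j-i)b/2.
\]
Call $a\ne0$ \emph{critical} after $i$ bursts if $\hat w_{i,j}(a)\le E_j+b/2$ for some $j\in\mathcal J$ with $j>i$. Every critical message is light.

Burst $i+1$ is drawn by applying Lemma~\ref{lem:burst} to the critical messages, with all nonrandom choices made by a fixed rule. If the hypotheses of that lemma fail, the burst is \emph{abandoned}: we take $S=\{0\}$ and draw independent uniform columns. Properties 1--4 hold in that case too. Columns after period $\max\mathcal J$ are arbitrary.

\begin{lemma}
\label{lem:count}
There is $K=K(R_0,R_1)$ such that the following hold for each sufficiently small $c>0$ and all large $k$.
\begin{itemize}
\item[(a)] With probability $1-o(1)$, $\hat w_{0,j}(a)>E_j$ for all $a\ne0$ and $j\in\mathcal J$.
\item[(b)] For each $0\le i<\max\mathcal J$, the probability that more than $\epsilon k/3$ messages are critical after $i$ bursts is at most $Kc/k$.
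\end{itemize}
\end{lemma}

A critical message keeps its forecasts, and every other message can afford to lose $b/2$. Theorem~\ref{thm:main} follows from these two facts and Lemma~\ref{lem:count}.

\section{Application to RCSP}
\label{sec:RCSP}
We use the protocol of \cite{CDW} on the AWGN channel with SNR $\eta$ and independent standard normal noise samples $z_t$. At each decoding length $n$, the codewords have energy at most $n\eta$. As in the pessimistic model, the open decoding spheres have a common radius $r_n$ and are disjoint. An attempt succeeds when $\sum_{t\le n}z_t^2<r_n^2$, and all failures are assumed to be detected. If the last attempt fails, a new round begins. The latency $L$ is the total number of symbols sent.

\begin{theorem}
\label{thm:latency}
Fix $\eta$, and consider this protocol with $2^k$ messages as $k\to\infty$.
\begin{itemize}
\item[(a)] If $\eta>2$, some code with symbols $\pm\sqrt\eta$ has
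\[
\E L\le\frac{k-\frac32\log_2k}{1-H(1/\eta)}+O(1).
\]
\item[(b)] If $\eta<2$, every real code and every set of decoding lengths have $\E L\ge2^{\Omega(k)}$.
\end{itemize}
\end{theorem}

For codes obtained from the union bound, the same calculation gives $k+\frac12\log_2k$ in the numerator of (a).

Part (b) is an easy consequence of the Plotkin bound, and it explains the restriction in (a). It also shows that the condition $\eta>1$ in \cite[Theorem 6]{CDW} needs correction for disjoint spheres. Density $2^{-n}$ divides the squared perfect-packing radius by $4$, whereas the proof there divides it by $2$. With this change, that proof applies for $\eta>3$.

\section{Conclusions}
Over any fixed range of rates inside $(0,1)$, one binary linear code attains a gain of the Jiang--Vardy order at every length. Up to a constant factor in code size, one-bit increments therefore lose nothing against that single-length bound.

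The constant $c$ is very small, and the construction examines all $2^k$ messages. We do not prove that the order $n$ is the best possible. We also do not treat rates tending to $0$ or $1$, or the corresponding gain over Minkowski's density for real-valued codes.

\section*{Appendix}
The proofs use three published results.

\emph{Talagrand's inequality} \cite[Theorem 1.1]{Talagrand}, combined with Russo's formula. Let $h(p)$ be the probability of an increasing event for a $p$-random subset of a finite set, where $0<p<1$. An element is pivotal if changing its membership changes the outcome. If each element is pivotal with probability at most $\iota<1$, then
\[
h(p)(1-h(p))\le K_0h'(p)/\ln(1/\iota),
\]
where $K_0$ is an absolute constant.

\emph{Matroid partition} \cite{Edmonds}. A finite set of vectors is a union of $C$ linearly independent sets if each of its subsets $X$ satisfies $|X|\le C\rank X$.

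\emph{Bounded differences} \cite{McDiarmid}. If $f$ is a function of $m$ independent variables, and changing one variable changes $f$ by at most $1$, then $\ln\E e^{\mu f}\le\mu\E f+\mu^2m/8$.

\begin{IEEEproof}[Proof of Lemma \ref{lem:dich}]
Put $q=1-p$ and
\begin{gather*}
h_a(p)=\Pr\big(a\in\spn(A_p\setminus\{a\})\big),\qquad m_a=1-h_a,\\
\sigma(p)=\E[\ell-\rank A_p].
\end{gather*}
Then $\sigma'=-\sum_am_a$ and $\Pr(a\notin\spn A_p)=qm_a$. Define $\Gamma(p)$ for $p<1$ by $\sigma=q^2(\ell-\Gamma)$. We have $\Gamma(0)=0$ and
\begin{equation}
\label{eq:first}
\sum_am_a=2q(\ell-\Gamma)+q^2\Gamma'.
\end{equation}
Tightness gives $|A\setminus W|\ge2(\ell-\dim W)$. Taking $W=\spn A_p$ and averaging yields
\[
q^3\Gamma'=q\sum_am_a-2\sigma\ge0.
\]
Hence $\Gamma$ is nonnegative and nondecreasing, and $\sigma(p)\le q^2\ell$.

Let $W,W'$ be independent copies of $\spn A_p$. Their sum is distributed as $\spn A_{1-q^2}$. Tightness applied to $W\cap W'$ gives
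\begin{align*}
\tfrac12\sum_a(1-qm_a)^2&\le\E\dim(W\cap W')\\
&=\ell-2\sigma(p)+\sigma(1-q^2)\\
&\le\ell-2\sigma(p)+q^4\ell.
\end{align*}
Expanding the square gives $\sum_am_a^2\le2q^2\ell+2q\Gamma'$. Subtracting this from \eqref{eq:first}, we obtain for $p\le1/2$
\begin{align*}
\sum_ah_am_a&\ge2pq\ell-2q\Gamma-(2q-q^2)\Gamma'\\
&\ge p\ell-2\Gamma-\Gamma'.
\end{align*}
Therefore
\begin{equation}
\label{eq:lower}
\int_{p_0/2}^{p_0}\sum_ah_am_a\,dp\ge\tfrac38p_0^2\ell-\tfrac32\Gamma(p_0).
\end{equation}

Now suppose that (a) fails. Let $I_a(p)$ be the largest probability that an element $a'\ne a$ is pivotal for the event defining $h_a(p)$. Give the elements of $A$ independent uniform labels in $[0,1]$, and choose a basis greedily in order of increasing label.

Suppose that $a$ has label $p$, that $a'$ is pivotal at level $p$, and that $a'$ has a larger label. Then $a$ is outside the span of the earlier elements, and the nonzero vector $a+a'$ is inside it. So $a$ enters the basis at a double step. Whether $a'$ is pivotal does not depend on its own label. Counting double steps in expectation thus gives
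\[
\sum_a\int_0^1(1-p)I_a(p)\,dp\le\alpha\ell.
\]

Apply Talagrand's inequality where $I_a\le\sqrt\alpha$, and use $h_am_a\le1$ elsewhere. This gives
\[
h_am_a\le\frac{2K_0h_a'}{\ln(1/\alpha)}+\frac{I_a}{\sqrt\alpha}.
\]
The left side of \eqref{eq:lower} is therefore at most
\[
\big(4K_0/\ln(1/\alpha)+2\sqrt\alpha\big)\ell.
\]
Choose $\alpha$, depending only on $p_0$, so that this is at most $p_0^2\ell/8$. Then $\Gamma(p_0)\ge p_0^2\ell/6$. Since $(1-p_0)^2\ge1/4$, property (b) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:chernoff}]
Put $t=\ln\frac{1-\delta}{\delta}$, so that
\begin{equation}
\label{eq:tilt}
e^{t\delta}(1+e^{-t})/2=2^{-(1-H(\delta))}.
\end{equation}
Let $u_0=\min\big(1,\frac12\ln\frac{1-\delta_1}{\delta_1}\big)$, so that $u_0\le t/2$. Apply Lemma~\ref{lem:dich} with $p_0=1-e^{-u_0/2}<1/2$.

\emph{Case (a).} Reveal the independent uniform words $x_i=a_iG$ in order. Each has weight at most $\delta n$ with conditional probability at most $2^{-n(1-H(\delta))}$.

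At a double step, $x_i+v$ must also have weight at most $\delta n$, where $v=uG$ is already known. The event $\mathcal D$ requires $\wt(v)\ge\delta_0n$. On the support of $v$, exactly one of $x_i$ and $x_i+v$ has a one in each position. The Chernoff bound with parameter $t/2$ gives
\begin{align*}
&\Pr\big(\wt(x_i)+\wt(x_i+v)\le2\delta n\big)\\
&\quad\le e^{t\delta n}\Big(\frac{1+e^{-t}}2\Big)^{n-\wt(v)}e^{-t\wt(v)/2}\\
&\quad=2^{-n(1-H(\delta))}\big(4\delta(1-\delta)\big)^{\wt(v)/2}.
\end{align*}
Multiplying over the steps proves the claim with
\[
\kappa=-\tfrac12\alpha\delta_0\log_2\big(4\delta_1(1-\delta_1)\big).
\]

\emph{Case (b).} Let the elements of $A$ arrive at independent exponential times of rate $1/2$. Let $W_s$ be the span of those that have arrived by time $s$, and put $Y_s=\ell-\dim W_s$.

For an independent uniform column $g$, let $Z=|\{a\in A:\langle a,g\rangle=1\}|$. Computing $\Pr(g\perp W_t)$ in two ways gives
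\begin{equation}
\label{eq:greene}
\E e^{-tZ/2}=2^{-\ell}\,\E2^{Y_t},
\end{equation}
which is a form of Greene's identity \cite{Greene}.

The Markov chain $W_s$ leaves a state $W$ at rate
\[
|A\setminus W|/2=\ell-\dim W+\xi(W),
\]
where $\xi(W)=\dim W-|A\cap W|/2\ge0$. For $\tau,y>0$, put
\[
z(s)=1+ye^{s-\tau},\qquad u(s)=\int_0^s\frac{ds'}{z(s')}.
\]
Compare the chain on $[0,\tau]$ with the slowed chain $W_{u(s)}$, whose rates are divided by $z(s)$. On a path with jump times $s_1,s_2,\dots$, the likelihood ratio of the original chain to the slowed chain is
\[
\prod_lz(s_l)\,\exp\Big(-\int_0^\tau\big(Y_s+\xi(W_s)\big)\big(1-\tfrac1{z(s)}\big)ds\Big).
\]
Since $(\ln z)'=1-1/z$ and $Y$ drops by one at each jump, every path satisfies
\[
z(\tau)^{Y_\tau}\prod_lz(s_l)=z(0)^\ell\exp\Big(\int_0^\tau Y_s\big(1-\tfrac1{z(s)}\big)ds\Big).
\]
Combining these two expressions yields
\begin{align*}
Q(\tau,y)&:=\frac{\E(1+y)^{Y_\tau}}{(1+ye^{-\tau})^\ell}\\
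&=\E\exp\Big(-\int_0^\tau(z(s)-1)\,\xi(W_{u(s)})\,u'(s)\,ds\Big).
\end{align*}

Put $\beta=p_0^2/24$ and $y_0=\min(\beta,\delta_0)$. For $(\tau,y)=(t,1)$ we have $z-1\ge e^{-t}\ge y_0$ and $u(\tau)\ge t/2\ge u_0$. For $(\tau,y)=(u_0,y_0)$ we have $z-1\le y_0$ and $u(\tau)\le u_0$. Because $\xi\ge0$,
\[
Q(t,1)\le\E\exp\Big(-y_0\int_0^{u_0}\xi(W_u)\,du\Big)\le Q(u_0,y_0).
\]

Property (b) says that $\E Y_{u_0}\le(e^{-u_0}-\beta)\ell$. Apply bounded differences to $Y_{u_0}$, with $m=2\ell$ and $\mu=\ln(1+y_0)\le y_0$. Together with $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, this gives
\[
\ln Q(u_0,y_0)\le\big(-\beta y_0+\tfrac34y_0^2\big)\ell\le-\beta y_0\ell/4.
\]

The event in the lemma implies $\sum_{a\in A}\wt(aG)\le2\ell\delta n$. By the Chernoff bound, \eqref{eq:tilt} and \eqref{eq:greene}, its probability is at most
\[
\big(e^{t\ell\delta}\,\E e^{-tZ/2}\big)^n=2^{-n\ell(1-H(\delta))}Q(t,1)^n.
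\]
This proves the claim with $\kappa=\beta y_0/(4\ln2)$. The smaller of the two values of $\kappa$ covers both cases.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sparse}]
On $\mathcal B$, choose a minimal set $A'$ of the low-weight messages in $W$ with $|A'|>2\rank A'$. Remove one element to obtain $A$. Minimality gives
\[
|A'|-1\le2\rank A\le2\rank A'\le|A'|-1.
\]
It also gives $|X|\le2\rank X$ for all $X\subset A$. So $A$ is tight, of some rank $\ell$ with $1\le\ell\le\epsilon n$.

A tight set of rank $\ell$ is specified by a basis and $\ell$ further vectors in its span. There are at most $2^{k\ell+\ell^2}$ choices. By Lemma~\ref{lem:chernoff}, $\Pr(\mathcal D\cap\mathcal B)$ is at most
\[
\sum_{1\le\ell\le\epsilon n}2^{k\ell+\ell^2-n\ell(1-H(\delta)+\kappa)}\le\sum_{\ell\ge1}2^{-\epsilon n\ell},
\]
which is the stated bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:light}]
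For $j\in\mathcal J$, choose $n\in\mathcal N$ with $\lfloor n/T\rfloor=j$ and $e_n=E_j$. Let $\nu$ be the largest multiple of $\lceil\theta k\rceil$ not exceeding $j(T-b)$. Since $jb\le\theta k$ and $k\le n$, for large $k$ we have
\[
(1-3\theta)n\le\nu\le n.
\]
Thus $R_0\le k/\nu\le R_2$. By \eqref{eq:theta}, for large $k$,
\[
E_j/\nu\le\delta^{(\nu)}:=\dgv(k/\nu-\epsilon)\in[\delta_0,\delta_1].
\]
Every light message therefore has weight at most $\delta^{(\nu)}\nu$ on the first $\nu$ free columns, for one of at most $1/(\theta R_0)\le C/2$ values of $\nu$.

For each such $\nu$, these columns satisfy $\mathcal D$ with probability $1-o(1)$, by the union bound and $1-H(\delta_0)>R_2$. Apply Theorem~\ref{thm:sparse} at each length $\nu$ and add the resulting counts. Since $\nu\ge k$, this covers all subspaces of dimension at most $\epsilon k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:burst}]
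Start with $S$ equal to the span of the given messages, of dimension $\ell\le\epsilon k/3$. While some coset other than $S$ contains more than $2C$ light messages, add that coset to $S$.

After $\ell+1$ additions, $S$ would have dimension $2\ell+1\le\epsilon k$ and would contain more than $2C(\ell+1)$ light messages. This contradicts the hypothesis. So the procedure stops with $\dim S\le2\ell$, and property 4 holds.

Every set $X$ of light messages in $S$ has $|X|\le C\rank X$. By matroid partition, the light messages in $S$ are a union of $C$ independent sets. Choose linear functionals $f_1,\dots,f_C$ on $S$ such that $f_l=1$ on the $l$th set.

Index the $b=2^C$ columns of the burst by $x\in\F_2^C$. Let column $x$ be a uniformly random extension of $\sum_lx_lf_l$ from $S$ to $\F_2^k$, independently for different $x$.

For a light $a\in S$, the vector $(f_1(a),\dots,f_C(a))$ is nonzero. Exactly half of the columns therefore give $a$ a one, which is property 1. A random extension takes independent uniform values on vectors that are linearly independent modulo $S$. This gives properties 2 and 3.
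\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:count}]
The constants $K_1,K_2,\dots$ depend only on $R_0$ and $R_1$. Write $P(n,x)=\Pr(\Bin(n)\le x)$.

\emph{Step 1: binomial estimates.} For large $k$ and all $j\in\mathcal J$,
\[
\delta_0jT\le E_j\le E_j+b/2\le\delta_1jT.
\]
The definition of $E_j$ gives $P(jT,E_j)\le2^T(ck/R_0)2^{-k}$. For $x\ge\delta_0n$ we have $P(n,x+1)\le(1+1/\delta_0)P(n,x)$. Hence
\begin{equation}
\label{eq:base}
P(jT,E_j+b/2)\le K_1ck2^{-k}.
\end{equation}

Fix $\lambda\in(4\delta_1(1-\delta_1),1)$. For large $n$ and $0\le x\le\delta_1n$,
\[
\frac{\Pr(\Bin(n-2)=x-1)}{\Pr(\Bin(n)=x)}=\frac{4x(n-x)}{n(n-1)}\le\lambda.
\]
Summing gives $P(n-2,x-1)\le\lambda P(n,x)$. The condition $x\le\delta_1n$ is preserved when $(n,x)$ becomes $(n-2,x-1)$.

Let $0\le i<j$ and $s=(j-i)b/2$. Apply the last inequality $s$ times to \eqref{eq:base}. All lengths involved are at least $jT/2$, so
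\begin{equation}
\label{eq:decay}
P(jT-2s,\,E_j+b/2-s)\le K_1\lambda^{j-i}ck2^{-k}.
\end{equation}

Finally, for $x\le\delta_1n$ the binomial masses below $x$ decay geometrically, with ratio at most $\delta_1/(1-\delta_1)$. Thus
\begin{equation}
\label{eq:square}
\E(x+1-\Bin(n))_+^2\le K_2P(n,x).
\end{equation}

\emph{Step 2: part (a).} For $a\ne0$, the weight $F_j(a)$ is distributed as $\Bin(jT-jb)$. By \eqref{eq:decay} with $i=0$, part (a) fails with probability at most $\sum_{j\in\mathcal J}K_1\lambda^jck$. This is $o(1)$, since $j\ge k/T-1$.

\emph{Step 3: replacing frozen weights.} Fix $i$. For $a\ne0$ and $x\ge0$, define
\[
\phi_a(x)=\!\!\sum_{j\in\mathcal J,\,j>i}\!\!\Big(E_j+\tfrac b2+1-F_j(a)-x-\tfrac{(j-i)b}2\Big)_+.
\]
This function is convex, and it vanishes unless $a$ is light. The number of critical messages is at most $\sum_a\phi_a(B_i(a))$.

Let $S_l$ be the subspace used for burst $l$. If $a\notin S_l$, let $U_l(a)$ be the weight of $a$ on that burst. If $a\in S_l$, let $U_l(a)$ be an auxiliary $\Bin(b)$ variable. The auxiliary variables are independent of each other and of the code. Put
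\[
X_a=\phi_a\Big(\sum_{l\le i}U_l(a)\Big),\qquad X=\sum_{a\ne0}X_a.
\]
By property 1, $\E[\sum_{l\le i}U_l(a)\mid\text{code}]=B_i(a)$ for every light $a$. Jensen's inequality now gives
\begin{equation}
\label{eq:jensen}
\#\{\text{critical messages}\}\le\E[X\mid\text{code}].
\end{equation}

\emph{Step 4: moments of $X_a$.} Let $\mathcal G_l$ be generated by all the free columns, the first $l$ bursts, and the auxiliary variables of those bursts. Given $\mathcal G_{l-1}$, each $U_l(a)$ is $\Bin(b)$ by property 2. Hence $\sum_{l\le i}U_l(a)$ is $\Bin(ib)$ and is independent of the free columns.

It follows that $F_j(a)+\sum_{l\le i}U_l(a)$ is $\Bin(jT-(j-i)b)$. By \eqref{eq:decay} and \eqref{eq:square}, the $j$th term of $X_a$ has second moment at most $K_1K_2\lambda^{j-i}ck2^{-k}$. The variable $X_a$ is a nonnegative integer, so the triangle inequality in $L^2$ gives
\begin{equation}
\label{eq:moments}
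\E X_a\le\E X_a^2\le K_3ck2^{-k}.
\end{equation}

\emph{Step 5: variance of $X$.} Let $\mathcal G_{-1}$ be trivial. For $0\le l\le i$, put
\[
D_{l,a}=\E[X_a\mid\mathcal G_l]-\E[X_a\mid\mathcal G_{l-1}].
\]
The variable $D_{0,a}$ depends only on the free symbols of $a$. These variables are pairwise independent for distinct nonzero messages.

For $l\ge1$, condition on $\mathcal G_{l-1}$. Then $D_{l,a}$ is a mean-zero function of $U_l(a)$ alone, and it vanishes unless $a$ is light. Divide the light messages into classes: each one in $S_l$ forms its own class, and the others are grouped by coset. Terms from different classes are conditionally uncorrelated, by property 3 and the independence of the auxiliary variables. Each class has at most $2C$ members by property 4.

The Cauchy--Schwarz inequality within each class gives
\[
\E\Big(\sum_aD_{l,a}\Big)^2\le2C\sum_a\E D_{l,a}^2,\qquad 0\le l\le i.
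\]
Sum over $l$, using the orthogonality of martingale differences and \eqref{eq:moments}. We obtain
\[
\E X\le K_3ck,\qquad\Var X\le2C\sum_a\Var X_a\le2CK_3ck.
\]

The right side of \eqref{eq:jensen} has the same mean as $X$ and no larger variance. If $K_3c\le\epsilon/6$, Chebyshev's inequality shows that it exceeds $\epsilon k/3$ with probability at most $72CK_3c/(\epsilon^2k)$. This proves part (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
There are at most $k/R_0$ bursts. Choose $c$ small enough for Lemma~\ref{lem:count}, with $Kc/R_0\le1/4$. By Lemmas~\ref{lem:light} and~\ref{lem:count}, with probability at least $3/4-o(1)$, no burst is abandoned and $\hat w_{0,j}(a)>E_j$ for all $a\ne0$ and $j\in\mathcal J$.

On this event, fix $a\ne0$ and $j\in\mathcal J$. We show by induction that $\hat w_{i,j}(a)>E_j$ for all $i\le j$. Suppose that this holds for some $i<j$.

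If $a$ is critical after $i$ bursts, it is light and lies in $S_{i+1}$. It receives exactly $b/2$ ones, so its forecast is unchanged. Otherwise $\hat w_{i,j}(a)>E_j+b/2$, and the next burst lowers the forecast by at most $b/2$. In both cases $\hat w_{i+1,j}(a)>E_j$.

Since $\hat w_{j,j}(a)=w_{jT}(a)$, we obtain \eqref{eq:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:latency}]
(a) Put $R=1-H(1/\eta)$, and choose $0<R_0<R<R_1<1$. Map the code of Theorem~\ref{thm:main} to the symbols $\pm\sqrt\eta$. Its squared Euclidean distance at length $n$ is $4\eta d_n$, so we may take $r_n^2=\eta d_n$.

For $x=e_n+1\le d_n$, the maximality of $e_n$ and Stirling's formula give
\[
cn<2^{k-n}V(n,x)=O\big(n^{-1/2}\,2^{k-n(1-H(x/n))}\big).
\]
Hence $d_n>n\dgv(k'/n)$ for all $n\in\mathcal N$, where $k'=k-\frac32\log_2k+O(1)$.

The function $\dgv$ is convex, so $\eta n\dgv(k'/n)$ is convex in $n$. At $n_*=k'/R$ it has value $n_*$ and slope $s=1-\eta R\dgv'(R)>1$. Therefore
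\[
r_n^2>n_*+s(n-n_*),\qquad n\in\mathcal N.
\]

Let $\tau$ be the first $n\ge1$ with $\sum_{t\le n}(s-z_t^2)\ge(s-1)n_*$. The increments have mean $s-1$ and are at most $s$. Wald's identity gives $\E\tau\le n_*+s/(s-1)$.

If $\tau\in\mathcal N$, the round succeeds by time $\tau$. Since $n_*/k\to1/R\in(1/R_1,1/R_0)$, Chernoff bounds give $\Pr(\tau\notin\mathcal N)=e^{-\Omega(k)}$. The rounds are independent and have length at most $k/R_0$. Thus
\[
\E L\le\frac{\E\tau+(k/R_0)e^{-\Omega(k)}}{1-e^{-\Omega(k)}}\le n_*+O(1).
\]

(b) Put $M=2^k$. The average squared distance between distinct codewords is at most $2n\eta M/(M-1)$. For large $k$, it follows that $r_n^2\le\rho n$ for a fixed $\rho<1$. By the Chernoff bound, the attempt at length $n$ succeeds with probability $e^{-\Omega(n)}$.

The $M$ disjoint spheres also lie in a ball of radius $3\sqrt n$, whose volume is at most $(18\pi e)^{n/2}$. The noise density is at most $(2\pi)^{-n/2}$, so the same success probability is at most $5^n/M$.

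Use the second bound for $n\le k/5$ and the first for $n>k/5$. Summing over $n$, a round succeeds with probability at most $2^{-\Omega(k)}$. The expected number of rounds is therefore at least $2^{\Omega(k)}$.
\end{IEEEproof}

\end{document}
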